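# Existence of Weak Optimal Solutions under Directional Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari's existence theorem for problems with distributed and boundary controls and a state equation in weak form requires weak compactness of the right-hand sides. We replace this by boundedness in $L_1$ and a condition on directions: each direction must either be penalized superlinearly or be recoverable from the transversal components by a singular integral. Convexity is retained, and the negative parts of the cost must be equi-integrable. Where concentration is allowed, the domain must lie in a doubling metric measure space and the test functions must be continuous. Under a differential or pseudodifferential compatibility relation, superlinear growth is needed only along the wave cone. For homogeneous differential relations with constant coefficients and convex lower bounds on the cost, this is sharp. In a boundary control example, linear growth in the boundary control suffices.

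**Key Words.** Existence theorems, weak solutions, distributed and boundary controls, linear growth, wave cone, singular integrals.

## 1. Introduction

This paper concerns optimal control problems whose state equation is written in weak form. Theorem 3.1 of Cesari (Ref. 1) gives existence for such problems under property (Q) and weak compactness of the right-hand sides. The latter usually comes from superlinear growth of the cost. Later work reduced property (Q) to convexity and property (K) (Refs. 2–4). Our subject is the compactness hypothesis.

A bounded sequence in $L_1$ has a subsequence that converges weakly once sets of vanishing measure are removed (Ref. 5), and the methods of Ref. 4 give lower closure for the limit. However, the removed mass may still act on the test functions, and the state equation is then lost. The usual remedy is to minimize over measures (Refs. 6, 7). We give conditions under which the removed mass cancels, so that the optimal controls are ordinary functions. The resulting theorem contains Cesari's theorem under its main hypotheses. It also applies to costs of linear growth that depend on the state and are only measurable in the independent variable.

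The closest earlier work concerns concentration under linear constraints. De Philippis and Rindler (Ref. 8) proved that the singular part of a constrained measure points along the wave cone; Ref. 9 gives a microlocal version. Higher integrability for certain cone-valued fields is proved in Refs. 10 and 11. For first-order operators with constant coefficients, Gennaioli and Rindler (Ref. 12) decompose concentrations into measures with barycenters in the wave cone. For those operators, our Lemma 3.1 should be regarded as a form of their result. Its model in the Hardy space is the theorem of Jones and Journé (Ref. 13).

Lemma 3.1 requires no symbol, locality, or translation invariance. It therefore covers variable coefficients, parabolic scaling, and the nonlocal relations that a state equation induces on the boundary. Its proof borrows the use of a weak type estimate in a fixed direction from Ref. 8. The selection of nearly aligned averages is in the spirit of the martingale arguments of Ref. 14.

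## 2. The Problem in Weak Form and Two Classes of Directions

Let $G\subset E^\nu$ have finite Lebesgue measure. For $t\in G$, let $A(t)$ be a closed subset of a Euclidean state space. For $y\in A(t)$, let $U(t,y)$ be a subset of a Euclidean control space, and let $M$ be the set of triples $(t,y,u)$ so obtained. Let $f_0:M\to E^1$ and $f:M\to E^r$. We assume that $M,f_0,f$ are measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $(y,u)$. This takes the place of the stronger Carathéodory condition of Ref. 1. Let $(\Gamma,\mu)$ be a finite complete measure space carrying data $A_\Gamma,U_\Gamma,g_0,g$ of the same kind.

Fix $1\le p\le\infty$, with conjugate exponent $q$. Let $S$ be a subset of a topological space $X$. The operators $\mathcal M,\mathcal K$ assign to each $x\in S$ measurable functions on $G$ and $\Gamma$, respectively. Let $W$ be a linear space of pairs $w=(w_1,w_2)$ of $L_q$ vector functions on $G$ and $\Gamma$, and let $\mathcal F(x)$, $x\in S$, be a linear functional on $W$. For measurable controls $u,v$, write
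$$z^0=f_0(t,\mathcal Mx,u),\quad z=f(t,\mathcal Mx,u),\quad z^0_\Gamma=g_0(\tau,\mathcal Kx,v),\quad z_\Gamma=g(\tau,\mathcal Kx,v).$$
The problem is to minimize
$$I[x,u,v]=\int_G z^0\,dt+\int_\Gamma z^0_\Gamma\,d\mu \tag{1}$$
subject to
$$\mathcal F(x)w=\int_G z\cdot w_1\,dt+\int_\Gamma z_\Gamma\cdot w_2\,d\mu\qquad(w\in W), \tag{2}$$
$$\mathcal Mx\in A(t),\quad u\in U(t,\mathcal Mx),\quad \mathcal Kx\in A_\Gamma(\tau),\quad v\in U_\Gamma(\tau,\mathcal Kx)\quad\text{a.e.} \tag{3}$$

**Property (K).** Put
$$\tilde Q(t,y)=\{(a^0,a): a^0\ge f_0(t,y,u),\ a=f(t,y,u)\text{ for some }u\in U(t,y)\},$$
and define $\tilde R(\tau,y)$ likewise on $\Gamma$. Property (K) at $t$ means that, for every $y_0\in A(t)$,
$$\tilde Q(t,y_0)=\bigcap_{\epsilon>0}\operatorname{cl}\bigcup\{\tilde Q(t,y):y\in A(t),\ |y-y_0|\le\epsilon\}.$$
Property (Q) has the closed convex hull in place of the closure. It implies convexity and (K).

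**Properties of the Operators.** We assume the following.

(O1) Every sequence $x_k\in S$ that converges in $X$ has a subsequence along which $\mathcal Mx_k$ and $\mathcal Kx_k$ converge in measure.

(O2) Let $x_k\in S$, $x_k\to x$, and let $\mathcal Mx_k\to y$, $\mathcal Kx_k\to y_\Gamma$ in measure. Suppose that $\mathcal F(x_k)$ converges pointwise on $W$ to a functional represented as in (2) by $L_p$ functions. Then $x\in S$, $\mathcal Mx=y$, $\mathcal Kx=y_\Gamma$, and $\mathcal F(x)$ is that functional.

Both follow from the convergence, closure, and closed graph hypotheses of Ref. 1.

**Steep Directions.** A family of functions is *equi-integrable* if it is bounded in $L_1$ and the integrals of their absolute values over $E$ tend to zero uniformly with the measure of $E$.

A *doubling space* is a complete metric space $(Y,d)$ with a Borel regular measure $m$ such that $0<m(2B)\le Cm(B)<\infty$ for all open balls $B$. Here $\kappa B$ is the concentric ball with $\kappa$ times the radius. Closed bounded subsets of $Y$ are compact.

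Consider a family of pairs $(Z,b)$, bounded in $L_1(Y)$, with $Z:Y\to E^N$ and $|Z|\le b$. A vector $\lambda\in E^N$ is a *slope* at $t_0$ if the functions $(\lambda\cdot Z-b)^+$ are equi-integrable on some neighborhood of $t_0$. A unit vector $P$ is *steep* at $t_0$ if
$$\sup\{\lambda\cdot P:\lambda\text{ is a slope at }t_0\}=+\infty .$$

**Regular Directions.** A bounded linear operator $T:(L_2(Y))^N\to L_2(Y)$ is called *standard* if, for some $\alpha\in(0,1)$, it has the following two properties.

(T1) For compactly supported $h$, we have $Th(t)=\int K(t,s)\cdot h(s)\,dm(s)$ a.e. outside the support of $h$. Here $|K(t,s)|\le C/m(B(t,d(t,s)))$ and, when $2d(t,t')\le d(t,s)$,
$$|K(t,s)-K(t',s)|+|K(s,t)-K(s,t')|\le \frac{C\,[d(t,t')/d(t,s)]^\alpha}{m(B(t,d(t,s)))}. \tag{4}$$

(T2) For Lipschitz $\varphi$ of compact support, $T^*\varphi$ is bounded and $[T^*\varphi]_\alpha\le C([\varphi]_\alpha+\sup|\varphi|)$, where $[\,\cdot\,]_\alpha$ is the Hölder seminorm.

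By the Calderón–Zygmund theorem (Ref. 15), $T$ extends to $L_1$, with
$$m\{|Th|>R\}\le C\|h\|_1/R. \tag{5}$$
The kernel formula persists outside the support of $h$, by truncation.

For a unit vector $P$, let $\Pi$ be the orthogonal projection onto $P^\perp$. We call $P$ *regular* at $t_0$ if there are a standard operator $T$, a neighborhood $V$ of $t_0$, and a constant $C$ such that every $Z$ of the family satisfies
$$P\cdot Z=T(\Pi Z)+h_0\quad\text{on }V,\qquad |h_0|\le C. \tag{6}$$
The function $h_0$ may depend on $Z$. We require (6) both almost everywhere and weakly, that is,
$$\int\varphi\,(P\cdot Z-h_0)\,dm=\int\Pi Z\cdot T^*\varphi\,dm$$
for Lipschitz $\varphi$ with compact support in $V$.

The following criterion supplies regular directions. Pseudodifferential operators are always classical and properly supported. They include differential operators of any order with smooth coefficients.

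**Proposition 2.1.** Let $Y$ be a Euclidean space or a compact connected smooth Riemannian manifold without boundary, and let the functions $Z$ be bounded in $L_1$.

(i) Suppose that $\mathcal AZ=0$ in a fixed neighborhood of $t_0$, where $\mathcal A$ is pseudodifferential with principal symbol $\mathfrak a$. Then every unit vector outside the *wave cone*
$$\{P\in E^N:\mathfrak a(t_0,\xi)P=0\text{ for some }\xi\ne0\}$$
is regular at $t_0$.

(ii) Suppose that $Z=(z,e,x)$ and $z=\mathcal Lx+e$ on $Y$, where $\mathcal L$ is pseudodifferential with injective principal symbol $\ell$. Then a unit vector $(P,0,0)$ is regular at $t_0$ unless $P$ lies in the complex range of $\ell(t_0,\xi)$ for some $\xi\neq0$.

**Proof.** (i) The operator $\mathcal B\zeta=\mathcal A(\zeta P)$ has injective principal symbol near $t_0$. A local left parametrix gives $\mathcal R\mathcal B=\chi-\mathcal S$. Here $\chi$ is a cutoff equal to one near $t_0$, $\mathcal S$ has a smooth compactly supported kernel, and $\mathcal R$ is localized to the neighborhood where $\mathcal AZ=0$. For $\zeta=P\cdot Z$ we obtain, in distributions,
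$$\chi\zeta=-\mathcal R\mathcal A\,\Pi Z+\mathcal S\zeta .$$
Take real parts, and let $T$ be the real part of $-\mathcal R\mathcal A$. It has order zero and a compactly supported kernel. Such operators and their adjoints satisfy (T1) and are bounded on $L_2$ and $C^\alpha$ (Ref. 16, Chapter VI). Thus $T$ is standard. Also $|\mathcal S\zeta|\le C\|Z\|_1$. Smooth approximation of $\varphi$ in $C^\alpha$ gives the weak form of (6).

Let $J_\epsilon$ be mollifiers in a chart at $t_0$. The operators $J_\epsilon T$ have uniformly bounded symbols of order zero, so they satisfy (5) uniformly. By density of $L_1\cap L_2$, $J_\epsilon T\Pi Z$ converges in measure near $t_0$ to $T\Pi Z$, as defined by the extension (5). By the weak identity, it also converges there to $\zeta-h_0$. This proves (6) almost everywhere.

(ii) Choose a left parametrix, $\mathcal R\mathcal L=\mathrm{Id}-\mathcal S$. Then
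$$(\mathrm{Id}-\mathcal L\mathcal R)(z-e)-\mathcal L\mathcal Sx=0.$$
The principal symbol of this relation annihilates $(P,0,0)$ only if $P$ is in the range of $\ell$. Apply (i). ∎

## 3. Existence Theorem

A triple $(x,u,v)$ is *admissible* if $x\in S$, relations (2) and (3) hold, $z^0,z^0_\Gamma\in L_1$, and $z,z_\Gamma\in L_p$.

As in Ref. 1, a class $\Omega$ of admissible triples is *closed* if it has the following property. Whenever $(x_k,u_k,v_k)\in\Omega$, $x_k\to x\in S$, $I[x_k,u_k,v_k]\to a<\infty$, and some admissible triple with state $x$ has cost at most $a$, the class $\Omega$ contains such a triple.

Fix a nonempty sublevel set $\Omega_0=\{I\le M_0\}$ of $\Omega$, and let $\Lambda_0$ be its set of states. From now on, $z^0,z,z^0_\Gamma,z_\Gamma$ range over the functions produced by $\Omega_0$. Condition $(\beta)$ on $G$ is the inequality $f_0\ge-\psi(t)-\gamma|f|$ on $M$, with $\psi\in L_1(G)$ and $\gamma$ constant.

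**Condition (S).** We say that (S) holds on $G$ in either of two cases. The first is that the functions $z$ are equi-integrable. The second is that $G$ is a measurable subset of a doubling space $Y$ whose measure restricts to that of $G$, and there is an open set $O\subset Y$ with the following properties. Functions on $G$ or $O$ are extended by zero.

(S1) For every $w\in W$ there is $w'\in(C_0(O))^r$ such that the functions $z\cdot(w_1-w')$ are equi-integrable. This holds if $w_1=w'$ on $G$.

(S2) Each $z$ can be completed by auxiliary components $e$, possibly none, to a function $Z=(z,e)$ in a fixed bounded subset of $(L_1(Y))^N$. With $b=|Z|+|z^0|$, every unit vector is steep or regular at every point of $O$.

Here $C_0(O)$ is the uniform closure of the continuous functions with compact support in $O$. Conditions $(\beta)$ and (S) on $\Gamma$ are defined in the same way.

**Theorem 3.1.** *Existence under Directional Growth Conditions.* Assume the measurability hypotheses of Section 2, (O1), (O2), and $(\beta)$ on $G$ and $\Gamma$. For almost all $t$ and $\tau$, let the sets $\tilde Q(t,y)$ and $\tilde R(\tau,y)$ be convex and have property (K). Let $\Omega$ be a nonempty closed class such that:

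- (a) $\Lambda_0$ is relatively sequentially compact in $X$;
- (b) the functions $z,z_\Gamma$ are bounded in $L_p$, and the negative parts of $z^0,z^0_\Gamma$ are equi-integrable;
- (c) if $p=1$, condition (S) holds on $G$ and on $\Gamma$.

Then $I$ attains its minimum in $\Omega$.

**Remark 3.1.** Under the main hypotheses of Theorem 3.1 of Ref. 1, the functions $z,z_\Gamma$ form relatively weakly compact sets in $L_p$. They are therefore bounded and equi-integrable. This gives (c) and, together with $(\beta)$, gives (b). That theorem is thus a special case. What is new here is the second case of (S). The requirement on negative parts is automatic if $f_0,g_0$ have integrable lower bounds.

**Growth Conditions.** Suppose that
$$f_0(t,y,u)\ge\Phi(f(t,y,u))-\psi(t)\quad\text{on }M, \tag{7}$$
where $\psi\in L_1(G)$ and $\Phi:E^r\to[0,\infty]$ is convex and lower semicontinuous, with $\Phi(0)<\infty$. We say that $\Phi$ is *superlinear along* $P$ if $\Phi(sP)/s\to\infty$ as $s\to+\infty$.

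For such a unit vector $P$, the direction $(P,0)$ is steep at every point. Indeed, if the conjugate $\Phi^*(\lambda)$ is finite, then $\lambda\cdot z\le z^0+\psi+\Phi^*(\lambda)$ on $G$, so $(\lambda,0)$ is a slope. The supremum of $\lambda\cdot P$ over these $\lambda$ equals $\lim\Phi(sP)/s$ (Ref. 17, Theorem 13.3).

If the auxiliary functions $e$ are equi-integrable, every $(0,\lambda')$ is a slope. Every unit vector with a nonzero auxiliary component is then steep.

Proposition 2.1(i) now gives the following statement.

**Corollary 3.1.** In Theorem 3.1, condition (S) on $G$ may be replaced by these assumptions. Every $w_1$ is the restriction of a function in $(C_0(O))^r$, where $O\subset E^\nu$ is open. All $z$ satisfy one pseudodifferential relation $\mathcal Az=0$ in $O$. Inequality (7) holds with $\Phi$ superlinear along every nonzero vector of the wave cones at points of $O$.

The same holds on $\Gamma$ when it is a compact manifold as in Proposition 2.1. By comparison, condition (H) of Ref. 1 asks for superlinear growth in all directions.

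The proof of the theorem rests on a cancellation lemma.

**Lemma 3.1.** Let $O$ be an open subset of a doubling space $Y$. Let $(Z_k,b_k)$ be bounded in $L_1(Y)$, with $|Z_k|\le b_k$, and let every unit vector be steep or regular at every point of $O$. Suppose that $m(E_k)\to0$ and that the functions $b_k1_{Y\setminus E_k}$ are equi-integrable. Then
$$\int_{E_k}w\cdot Z_k\,dm\to0\qquad\text{for all }w\in(C_0(O))^N .$$

**Proof.** Suppose not. After uniform approximation and passage to a subsequence, we may assume that $w$ has compact support $\Sigma\subset O$, that $|w|\le1$, and that the integrals have absolute value at least $2a>0$. We usually omit the index $k$ and take it large. Constants $C$ do not depend on $k$.

*Step 1. Levels.* Let $b^*(t)$ be the supremum of the averages of $b$ over the open balls containing $t$. This function is lower semicontinuous, $b\le b^*$ a.e., and $m\{b^*>R\}\le C\|b\|_1/R$ (Refs. 15, 18). Choose integers $L=L_k\to\infty$ with $L^{L+1}m(E)\to0$. Put
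$$R_i=L^i,\qquad H_i=\{b^*>R_i\}\quad(1\le i\le L+1),\qquad c=Z1_{E\cap H_{L+1}} .$$
On $E\setminus H_{L+1}$ we have $b\le R_{L+1}$. Hence $Z-c$ is equi-integrable, and $|\int w\cdot c|\ge2a-o(1)$.

Enumerate the pairs $(\lambda_j,V_j)$, with $\lambda_j$ rational and $V_j$ in a countable base of $Y$, for which $(\lambda_j\cdot Z_k-2b_k)^+$ is equi-integrable on $V_j$. Set
$$\omega=|Z-c|+\sum_j2^{-j}(1+|\lambda_j|)^{-1}(\lambda_j\cdot Z-2b)^+1_{V_j}.$$
The $j$th term is at most $2^{-j}b$, so $\omega$ is equi-integrable. In particular, $\int_{H_1}\omega\to0$.

Each $H_i$ is a proper open subset of $Y$. Take a Whitney covering $\mathcal W_i$ of it (Ref. 18, Section 4.1). This is a countable family of balls $B=B(t_B,\rho_B)$ of bounded overlap, with $4\rho_B=\operatorname{dist}(t_B,Y\setminus H_i)$. It carries functions $\varphi_B\ge0$ vanishing outside $B$, with
$$\sum_B\varphi_B=1_{H_i},\qquad \operatorname{Lip}\varphi_B\le C_1/\rho_B .$$
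The constants depend only on $Y$. Thus $\sum_BR_im(B)\le C$.

For $t\in B\in\mathcal W_i$ and $\delta>0$, the ball $B(t,\delta+5\rho_B)$ meets $Y\setminus H_i$. Consequently,
$$\int_{B(t,\delta)}b\le R_i\,m(B(t,\delta+5\rho_B)),\qquad \int_{7B}b\le CR_im(B). \tag{8}$$

*Step 2. Consecutive levels have separated scales.* Let $i\le L$. Call $B'\in\mathcal W_{i+1}$ a *child* of $B\in\mathcal W_i$ if it meets $B$. Since $H_{i+1}\subset H_i$, we have $4\rho_{B'}\le5\rho_B+\rho_{B'}$, and hence $B'\subset5B$.

Each point of $B'$ lies in a ball $B''$ on which the average of $b$ exceeds $R_{i+1}$. If the radius of $B''$ were at least $\rho_B$, then $10B''$ would meet $Y\setminus H_i$, and the average would be at most $CR_i$. This is impossible for large $L$. Thus $B''\subset7B$, and all children lie in $\{(b1_{7B})^*>R_{i+1}\}$. By (8) and bounded overlap,
$$\sum_{B'\text{ child of }B}m(B')\le Cm(B)/L. \tag{9}$$
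Doubling gives $m(B)\le C(\rho_B/\rho_{B'})^nm(B')$ for some fixed $n>0$. Therefore
$$\rho_{B'}\le\epsilon\rho_B,\qquad \epsilon=CL^{-1/n}\to0. \tag{10}$$

*Step 3. Selection of a ball.* For $B\in\mathcal W_i$ and $B'\in\mathcal W_{i+1}$, define
$$a_B=\int\varphi_Bc,\qquad a_{BB'}=\int\varphi_B\varphi_{B'}c,\qquad \gamma_B=\sum_{B'}|a_{BB'}|-|a_B|.$$
Since $c$ vanishes outside $H_{i+1}$, we have $a_B=\sum_{B'}a_{BB'}$ and $\gamma_B\ge0$.

For $t\in B'$, bounded overlap and (10) give $\sum_B|\varphi_B(t)-\varphi_B(t_{B'})|\le C\epsilon$. Hence
$$\sum_{B\in\mathcal W_i}|a_{BB'}-\varphi_B(t_{B'})a_{B'}|\le C\epsilon\int\varphi_{B'}b. \tag{11}$$
Put $S_i=\sum_{\mathcal W_i}|a_B|\le C$. Summing (11) over $B'$, we obtain $\sum_{\mathcal W_i}\gamma_B\le S_{i+1}-S_i+C\epsilon$. These inequalities telescope. With $\delta_k=L^{-1}+\epsilon+\int_{H_1}\omega\to0$, it follows that
$$\sum_{i=1}^L\sum_{B\in\mathcal W_i}\Big[R_im(B)+\delta_k^{-1}\Big(\gamma_B+\int_B\omega\Big)\Big]\le CL. \tag{12}$$

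The balls that meet $\Sigma$ have measure at most $C/L$. By doubling and compactness of $\Sigma$, their radii tend to zero uniformly. Uniform continuity of $w$ then gives, uniformly in $i$,
$$\int w\cdot c=\sum_{B\in\mathcal W_i,\ B\cap\Sigma\ne\emptyset}w(t_B)\cdot a_B+o(1).$$
So the sum of $|a_B|$ over these balls and over $i\le L$ is at least $aL$. For one of these balls, the bracket in (12) is therefore at most $C|a_B|$.

Fix such a ball $B\in\mathcal W_i$ for each $k$. Write $R=R_i$, $\rho=\rho_B$, $\varphi=\varphi_B$, and $\sigma=Rm(B)$. By (8),
$$\sigma/C\le|a_B|\le\int_{7B}b\le C\sigma,\qquad \gamma_B+\int_B\omega=o(\sigma). \tag{13}$$
Also $R\to\infty$ and $\rho\to0$. Along a subsequence, $t_B\to t_*\in\Sigma$ and $a_B/|a_B|\to P$.

*Step 4. The direction $P$ is regular at $t_*$.* Let $\lambda$ be a slope at $t_*$. Since $|Z|\le b$, there is an index $j$ with $|\lambda_j-\lambda|\le1$ and $t_*\in V_j$. For large $k$ we have $B\subset V_j$, so
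$$\lambda_j\cdot a_B\le2\int_Bb+2^j(1+|\lambda_j|)\int_B\omega .$$
By (13), $\lambda\cdot P\le C$, with $C$ independent of $\lambda$. Thus $P$ is not steep, and it must be regular. Take $T,V,h_0$ from (6). For large $k$, $\operatorname{cl}B\subset V$.

*Step 5. Decomposition of $\Pi Z$.* By (13),
$$\sum_{B'}(|a_{BB'}|-P\cdot a_{BB'})=\gamma_B+|a_B|-P\cdot a_B=o(\sigma).$$
Every vector $\zeta$ satisfies $|\Pi\zeta|^2\le2|\zeta|(|\zeta|-P\cdot\zeta)$. The Cauchy–Schwarz inequality therefore gives $\sum_{B'}|\Pi a_{BB'}|=o(\sigma)$.

Fix $\eta>0$, and let $\mathcal J$ be the set of children with $\varphi(t_{B'})>\eta$. By (11),
$$\sum_{\mathcal J}|\Pi a_{B'}|\le\eta^{-1}\Big(\sum_{B'}|\Pi a_{BB'}|+C\epsilon\int_{5B}b\Big)=o(\sigma).$$
Write $\Pi Z=h_1+h_2+h_3$, where
$$h_1=\sum_{\mathcal J}h_{B'},\qquad h_{B'}=\varphi_{B'}\Pi c-\frac{1_{B'}}{m(B')}\Pi a_{B'},$$
$$h_2=\sum_{\mathcal J}\frac{1_{B'}}{m(B')}\Pi a_{B'}+1_B\Pi(Z-c),$$
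$$h_3=\Big(1-\sum_{\mathcal J}\varphi_{B'}\Big)\Pi c+1_{Y\setminus B}\Pi(Z-c).$$
Each $h_{B'}$ vanishes outside $B'$ and has integral zero, and $\sum\|h_{B'}\|_1\le C\sigma$. The function $h_2$ vanishes outside $5B$, and $\|h_2\|_1=o(\sigma)$. Also $|h_3|\le b$. By (10), every child that meets $\{\varphi>2\eta\}$ belongs to $\mathcal J$ for large $k$. Hence $h_3=0$ on $\{\varphi>2\eta\}$.

*Step 6. Use of (6) almost everywhere.* Call a sequence of functions $F$ *negligible* if, for every $\theta>0$,
$$m\{t\in B:|F|>\theta R\}=o(m(B)).$$
On $B$, the function $c$ vanishes outside the children. So $P\cdot Z-h_0$ is negligible, by (9), (13), and $R\to\infty$. By (5), $Th_2$ is negligible.

For $\kappa\ge2$, the zero mean of $h_{B'}$ and (4) give
$$\int_{Y\setminus\kappa B'}|Th_{B'}|\le C\kappa^{-\alpha}\|h_{B'}\|_1 .$$
With (9), this yields
$$m\{|Th_1|>\theta R\}\le C_\kappa m(B)/L+C\kappa^{-\alpha}\theta^{-1}m(B).$$
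Letting $k\to\infty$ and then $\kappa\to\infty$, we see that $Th_1$ is negligible. By (6), so is $Th_3$.

On $\{\varphi>3\eta\}$, represent $Th_3$ by the kernel integral. This set has distance at least $\eta\rho/C_1$ from the support of $h_3$. Let $0<\theta\le\eta/(2C_1)$, $\varphi(t)>4\eta$, and $t'\in B(t,\theta\rho)$. Then $\varphi(t')>3\eta$. Summing (4) over dyadic annuli about $t$ and using (8), we find
$$|Th_3(t)-Th_3(t')|\le C_\eta\theta^\alpha R .$$
The ball $B(t,\theta\rho)$ lies in $B$ and has measure at least $m(B)/C_\theta$. For large $k$, independently of $t$, it therefore contains a point $t'$ with $|Th_3(t')|\le\theta R$. Since $\theta$ is arbitrary,
$$\sup_{\{\varphi>4\eta\}}|Th_3|=o(R). \tag{14}$$

*Step 7. Use of (6) weakly.* Take the test function $\chi=(\varphi-4\eta)^+$. By (T2), $[T^*\chi]_\alpha\le C\rho^{-\alpha}$. Since $\|T^*\chi\|_2^2\le Cm(B)$, it follows that $|T^*\chi|\le C$ on $5B$. The zero means of the $h_{B'}$, inequality (10), and the bound on $h_2$ give
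$$\Big|\int h_1\cdot T^*\chi\Big|\le C\epsilon^\alpha\sigma,\qquad \int h_2\cdot T^*\chi=o(\sigma).$$
The supports of $\chi$ and $h_3$ are at positive distance. By truncation of $h_3$ and (14),
$$\int h_3\cdot T^*\chi=\int\chi\,Th_3=o(\sigma).$$
Since $\int\chi h_0=o(\sigma)$, the weak form of (6) gives $\int\chi\,P\cdot Z=o(\sigma)$. Finally, $0\le\varphi-\chi\le4\eta1_B$, so
$$P\cdot a_B\le\int\chi\,P\cdot Z+\int_B|Z-c|+4\eta\int_Bb\le C\eta\sigma+o(\sigma),$$
with $C$ independent of $\eta$. For small $\eta$, this contradicts (13) and $a_B/|a_B|\to P$. ∎

**Proof of Theorem 3.1.** By (b) and $I\le M_0$, the functions $z^0,z^0_\Gamma$ are bounded in $L_1$. Thus the infimum $I_*$ of $I$ in $\Omega$ is finite. Take a minimizing sequence in $\Omega_0$. By (a) and (O1), we may assume that $x_k\to x$, and that $\mathcal Mx_k\to y$ and $\mathcal Kx_k\to y_\Gamma$ almost everywhere. Then $y(t)\in A(t)$ a.e. We argue on $G$; the argument on $\Gamma$ is identical.

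If $p=1$ and the second case of (S) holds, take $Z_k,b_k$ from (S2). Otherwise, put $b_k=|z_k|+|z_k^0|$ on $G$. Let
$$\vartheta=\lim_{R\to\infty}\limsup_k\int_{\{b_k>R\}}b_k .$$
Pass to a subsequence for which $E_k=\{b_k>k\}$ satisfies $\int_{E_k}b_k\ge\vartheta-1/k$. Then $\limsup_k\int_{\{R<b_k\le k\}}b_k\to0$ as $R\to\infty$. So the measure of $E_k$ tends to zero, and $b_k$ is equi-integrable off $E_k$.

Put $\zeta_k=(z_k^0,z_k)$. By the compactness theorem for Young measures (Refs. 4, 19), there are a further subsequence and a measurable family of probabilities $\pi_t$ such that
$$\int_GF(t,\zeta_k(t))\,dt\to\int_G\!\int F(t,\zeta)\,d\pi_t(\zeta)\,dt$$
for all bounded Carathéodory functions $F$. The equi-integrable sequence $\zeta_k1_{G\setminus E_k}$ generates the same family. It therefore converges weakly in $L_1$ to the barycenter $(\bar z^0,\bar z)$ of $\pi_t$. By (b), $\bar z\in L_p$ and
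$$\int_G\bar z^0\,dt\le\liminf_k\int_Gz_k^0\,dt. \tag{15}$$

The choices $F(t,\zeta)=\min\{1,\inf_{k\ge j}|\zeta-\zeta_k(t)|\}$, $j=1,2,\dots$, show that $\pi_t$ is carried by the cluster points of $\zeta_k(t)$ for a.e. $t$. By (K), these lie in $\tilde Q(t,y(t))$. This set is closed and convex, so it contains $(\bar z^0(t),\bar z(t))$.

On a complete finite measure space, a product-measurable set with nonempty sections in a Euclidean space has a measurable selection (Ref. 20, Theorem III.22). Hence there is a measurable $u$ with
$$u\in U(t,y),\qquad f(t,y,u)=\bar z,\qquad f_0(t,y,u)\le\bar z^0\quad\text{a.e.}$$
By $(\beta)$, $f_0(t,y,u)$ is integrable.

We claim that
$$\int_Gz_k\cdot w_1\,dt\to\int_G\bar z\cdot w_1\,dt\qquad(w\in W). \tag{16}$$
If $p>1$, or in the first case of (S), the sequence $z_k$ is bounded in $L_p$ and converges to $\bar z$ weakly in $L_1$, which gives (16). In the second case of (S), write
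$$\int_Gz_k\cdot w_1=\int_{G\setminus E_k}z_k\cdot w_1+\int_{G\cap E_k}z_k\cdot(w_1-w')+\int_{E_k}Z_k\cdot(w',0).$$
The first term tends to $\int_G\bar z\cdot w_1$. The second tends to zero by (S1), and the third by Lemma 3.1. This proves (16).

The same construction on $\Gamma$ gives a control $v$. By (16), its analogue on $\Gamma$, and (O2), we have $x\in S$, $\mathcal Mx=y$, $\mathcal Kx=y_\Gamma$, and (2) holds. So $(x,u,v)$ is admissible. By (15) and its analogue, its cost is at most $I_*$. Since $\Omega$ is closed, it contains a triple of cost $I_*$. ∎

## 4. Examples

Throughout, $p=1$ and $\Omega$ is the class of all admissible triples, which is closed. The weight $a$ is measurable in the independent variable and continuous in the state, with $1\le a\le2$. In Examples 4.1–4.3 there are no pointwise constraints, and the sets $\tilde Q,\tilde R$ are epigraphs of functions continuous in the state and control and convex in the control. They are therefore convex and have property (K).

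**Example 4.1.** Let $G$ be bounded and open, with no boundary control. Let $\mathcal L$ be a linear differential operator of positive order on $E^\nu$, with smooth real coefficients and injective principal symbol $\ell$. Let $X=S$ be the space of integrable vector functions on $G$, with the norm topology, and let $\mathcal Mx=x$. Let $W$ consist of the restrictions of functions in $(C_0^\infty(E^\nu))^r$. Take
$$\mathcal F(x)w=\int_Gx\cdot\mathcal L^*w\,dt,\qquad f=u,$$
$$f_0=|y|+a(t,y)|u-u_0(t)|+\Phi(u), \tag{17}$$
where $u_0\in L_1$ and $\Phi\ge0$ is finite and convex.

After extension by zero, (2) reads $\mathcal Lx=z$ in $E^\nu$. On $\Omega_0$, both $x$ and $z$ are bounded in $L_1$. A parametrix gives $x=\mathcal Rz+\mathcal Sx$. Operators of negative order are locally compact on $L_1$, so $\Lambda_0$ is relatively compact, and in particular equi-integrable.

Apply Proposition 2.1(ii) with $e=0$ and $O=E^\nu$. A minimum exists as soon as $\Phi$ is superlinear along the nonzero real vectors in the ranges of $\ell(t,\xi)$, $\xi\ne0$.

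For the gradient, these vectors are the matrices of rank one. One may take $\Phi(u)=\Phi_0(\operatorname{dist}(u,\mathcal C))$, where $\Phi_0\ge0$ is convex, increasing, and superlinear, and $\mathcal C$ is any closed convex cone containing no matrix of rank one. The cost then grows only linearly on $\mathcal C$.

**Example 4.2.** Let $G\subset E^\nu$, $\nu\ge2$, be a bounded domain with smooth connected boundary $\Gamma$, surface measure $\mu$, and outer normal $n$. Given $y_0,v_0\in L_1$, consider
$$I=\int_G\big(u^2+|x-y_0|\big)\,dt+\int_\Gamma\big(|x|+a(\tau,x)|v-v_0(\tau)|\big)\,d\mu,$$
with a weak form of
$$\Delta x=u\ \text{ in }G,\qquad \nabla x=v\ \text{ on }\Gamma .$$
The normal component of $v$ is a Neumann control. The tangential components are derivatives of the state treated as controls.

Let $\mathcal H\phi$ be the Poisson integral of $\phi$, and let $\mathcal L\phi$ be the boundary value of $\nabla\mathcal H\phi$. The Dirichlet-to-Neumann map is pseudodifferential with principal symbol $|\xi|$ (Ref. 21, Chapter 7). Hence $\mathcal L$ has principal symbol $i\xi+|\xi|n$.

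Write $x=x_0+\mathcal H\phi$, where $x_0\in W_2^2(G)$ has zero trace and $\phi\in L_1(\Gamma)$. Let $X=S$ be the space of these pairs, with the weak topology for $x_0$ and the norm topology for $\phi$. Put $\mathcal Mx=x$, $\mathcal Kx=\phi$, $f=u$, $g=v$, $W=C_0^\infty(G)\times(C^\infty(\Gamma))^\nu$, and
$$\mathcal F(x)w=\int_G\Delta x_0\,w_1\,dt+\langle\nabla x_0|_\Gamma+\mathcal L\phi,\,w_2\rangle .$$
These operators are sequentially continuous, so (O1) and (O2) hold.

On $\Omega_0$, $u$ is bounded in $L_2$. Thus (S) holds on $G$, $x_0$ is bounded in $W_2^2$, and $e=\nabla x_0|_\Gamma$ is bounded in $L_2(\Gamma)$. The tangential part of $v$ is the gradient of $\phi$. So $\phi$ is bounded in $W_1^1(\Gamma)$ and relatively compact in $L_1(\Gamma)$. This gives (a) and (b).

Take $O=Y=\Gamma$ and $Z=(v,e,\phi)$. Directions with a nonzero auxiliary component are steep. Since $\xi$ and $n$ are linearly independent, no nonzero complex multiple of $i\xi+|\xi|n$ is real. By Proposition 2.1(ii), all remaining directions are regular. Hence a minimum exists, with $v\in L_1(\Gamma)$, although the cost grows linearly in every direction of $v$.

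The compactness hypothesis of Ref. 1 fails for every $M_0>\min I$. To see this, let $\mathcal E$ be the fundamental solution of the Laplacian, fix $\tau_0\in\Gamma$, and put
$$h_\epsilon(t)=\epsilon\,\partial_1\mathcal E\big(t-\tau_0-\epsilon n(\tau_0)\big).$$
For small $\epsilon$, these functions are harmonic in $G$. They tend to zero in $L_1(G)$ and in $L_1(\Gamma)$. On $\Gamma$, $|\nabla h_\epsilon|$ is comparable to $\epsilon(\epsilon+|\tau-\tau_0|)^{-\nu}$. It tends to zero a.e., while its integral stays between two positive constants. Adding $\delta h_\epsilon$ to an optimal state raises the cost by at most $C\delta+o(1)$. For small $\delta$, this produces triples in $\Omega_0$ whose boundary controls are not equi-integrable.

**Example 4.3.** Let $G=(0,1)^2$, with points $(t,\xi)$. Use the setting and cost (17) of Example 4.1 with $\mathcal Lx=(x_t,x_{\xi\xi})$. Here the principal symbol is not injective, and Proposition 2.1(ii) does not apply. The states of $\Omega_0$ are supported in $\operatorname{cl}G$ and satisfy $\|x_\xi\|_1\le\|x_{\xi\xi}\|_1$. They are bounded in $W_1^1(E^2)$, so (a) holds.

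Give $O=Y=E^2$ the metric $|t-t'|^{1/2}+|\xi-\xi'|$. Let $P=(P_1,P_2)$ be a unit vector with $P_1P_2\neq0$, and write $z=\zeta P+\zeta'(-P_2,P_1)$. The relation $\partial_\xi^2z_1=\partial_tz_2$ becomes
$$(P_1\partial_\xi^2-P_2\partial_t)\zeta=(P_2\partial_\xi^2+P_1\partial_t)\zeta' .$$
Taking Fourier transforms, we find $\zeta=T\zeta'$. Here $T$ is a linear combination of the identity and the second $\xi$-derivative of a forward or backward heat potential.

The multiplier of $T$ is bounded. Its kernel is smooth off the origin and parabolically homogeneous of degree $-3$, which gives (T1). The Schauder estimate for heat potentials (Ref. 22, Chapter IV), with the $L_2$ bound, gives (T2). Since $T$ commutes with mollification, (6) holds in both senses, with $h_0=0$.

Thus a minimum exists whenever $\Phi$ is superlinear along the four coordinate half-axes. An instance is $\Phi(u)=\Phi_0(|u_1-u_2|)$, which penalizes only the heat source $x_t-x_{\xi\xi}$ superlinearly.

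**Example 4.4.** The growth condition of Corollary 3.1 cannot be weakened for any homogeneous differential operator $\mathcal A$ with constant coefficients. Let $\Phi$ be as in (7), and suppose that
$$\kappa=\lim_{s\to\infty}\Phi(sP)/s<\infty$$
for a unit vector $P$ with $\mathfrak a(\xi)P=0$, $\xi\ne0$. Choose coordinates in which $\xi$ points along the first axis.

Let $O=G=(-1,1)^\nu$, with no boundary control. Let $X=S$ be the weak-star compact set of probability measures on $[-1/2,1/2]$. Put $\mathcal M=0$, $W=(C_0^\infty(G))^r$, $U=[0,\infty)$, and
$$\mathcal F(x)w=\int_GP\cdot w\;dx(t^1)\,dt^2\cdots dt^\nu,\qquad f=uP,\qquad f_0=\Phi(0)+\big(\kappa+(t^1)^2\big)u .$$
By convexity, $f_0\ge\Phi(f)$. A pair $(x,u)$ is admissible exactly when $x$ has a density and $u=u(t^1)$ is that density. Then $\mathcal Az=0$ in $G$ and $\|z\|_1=2^{\nu-1}$. All hypotheses of Corollary 3.1 hold, except superlinearity on the wave cone. However,
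$$I=2^\nu\Phi(0)+2^{\nu-1}\Big(\kappa+\int s^2\,dx(s)\Big).$$
The last integral is positive for every admissible $x$ and has infimum zero. No minimum exists.
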